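# Low Weight Is Necessary: The Limits of Learning by Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider which combinations of concepts can be learned when the concepts themselves are agnostically learnable. Feldman (2009) used agnostic boosting to show that if a class $C$ is efficiently agnostically learnable over a distribution, then thresholds of polynomial weight over $C$ are PAC learnable over that distribution. We prove that this theorem extends to no other gates, assuming the hardness of Learning with Errors. We construct a single class $C$ that is agnostically learnable in polynomial time, from random examples and over every distribution. A family of gates over $C$ is learnable if and only if it consists of thresholds of polynomial weight. In particular, decision lists over $C$ are not even weakly learnable with membership queries. The lower bound applies to all efficient algorithms, whether or not they use boosting.

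Decision lists remain hard for a subclass in which every Boolean combination of a constant number of concepts is agnostically learnable. For this subclass the learnable gates are exactly the polynomial thresholds of constant degree and polynomial weight. The construction also gives classes on which no efficient algorithm improves on the error $\Delta/(1-2\alpha)$ of distribution-independent agnostic boosting.

## 1 Introduction

An agnostic learning algorithm for a class $C$ predicts arbitrary labels almost as well as the best concept in $C$. Such an algorithm can be used to learn much more than $C$. A majority of $W$ concepts has correlation at least $1/W$ with one of them under every distribution, and so an agnostic learner for $C$ is a weak learner for such majorities [22]. Feldman [12] showed that this weak learner can be boosted without changing the distribution on the domain. Hence agnostic learning of $C$ over $D$ implies PAC learning over $D$ of all thresholds of polynomial weight over $C$. Jackson's theorem on learning DNF [19] is a special case.

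It is not evident that the bound on the weight is needed. Boosting is slow on thresholds of large weight, but other algorithms need not be. When $C$ is the class of variables, decision lists are learned greedily [24] and arbitrary thresholds are learned by linear programming. One could hope to run such algorithms over an exponentially large class, using the agnostic learner to find the relevant concepts. A lower bound for boosting does not exclude this, since an algorithm may use the code of the agnostic learner or the structure that makes $C$ learnable.

To exclude it, one needs a class with two properties that are hard to reconcile. Combinations of its concepts must be cryptographically hard. At the same time, every inverse-polynomial correlation with a single concept must be exploitable, even when an adversary chooses the labels and the distribution.

### 1.1 Our Results

A *gate family* is a sequence $F=(F_k)$ of functions $F_k:\{-1,1\}^k\to\{-1,1\}$. We write $F\circ C$ for the class of functions $F_k(c_1,\dots,c_k)$ with $c_i\in C$. Let $W_d(F_k)$ be the least sum of absolute values of the coefficients of an integer polynomial $p$ of degree at most $d$ such that $F_k\cdot p\ge1$ everywhere. It is infinite if there is no such polynomial. Thus $W_1$ is the usual threshold weight.

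All three theorems below assume that Learning with Errors (LWE), with subexponential modulus-to-noise ratio, is hard for polynomial-size circuits. Some assumption is needed, since all polynomial-size circuits are learnable if $\mathrm{RP}=\mathrm{NP}$. A *subcube distribution* on $\{0,1\}^n$ fixes a prefix of the bits and is uniform on the others.

**Theorem 1.1** *There is a class $C$ of polynomial-size circuits that is efficiently agnostically learnable from random examples by a distribution-independent algorithm, such that the following are equivalent for every gate family $F$.*

1. *$W_1(F_k)$ is bounded by a polynomial in $k$.*
2. *$F\circ C$ is efficiently PAC learnable by a distribution-independent algorithm.*
3. *$F\circ C$ is efficiently weakly learnable with membership queries over subcube distributions.*

The implication from (1) to (2) is the known one. Our contribution is its converse. For instance, neither the XOR of two concepts from $C$ nor a decision list over $C$ can be weakly learned. When (1) fails there is also one fixed sequence of subcube distributions on which every polynomial-time algorithm fails (Remark 4.5). So the distribution-specific theorem of [12] is optimal even if its hypothesis is strengthened to distribution-independent learning.

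The failure for XOR might suggest that the cause is a lack of closure. Natural classes, such as decision trees, are closed under Boolean operations on a few concepts. We show that this does not help. Let $J_d(C)$ be the class of all Boolean functions of at most $d$ concepts from $C$.

**Theorem 1.2** *There is a class $C^*\subseteq C$ such that, for every constant $d$, $J_d(C^*)$ is efficiently agnostically learnable from random examples by a distribution-independent algorithm. For $C^*$, statements (2) and (3) of Theorem 1.1 each hold if and only if $W_d(F_k)$ is polynomially bounded for some constant $d$.*

Beigel [3] proved that the decision list with alternating outputs has $W_d=2^{\Omega(k)}$ for each constant $d$. Decision lists over $C^*$ are therefore hard. Constant arity cannot be replaced here by majorities of polynomially many concepts. Every threshold gate is a polynomial-size majority of majorities [14], so an agnostic learner for majorities over a class does learn all thresholds over it.

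Our last result concerns accuracy. Given a distribution-independent $\alpha$-optimal agnostic learner, the algorithm `ABoostDI` of [12] achieves error $\Delta/(1-2\alpha)+\epsilon$, where $\Delta$ is the error of the best concept. This is optimal among boosting algorithms [13]. We show that it is optimal among all efficient algorithms.

**Theorem 1.3** *For every dyadic rational $\alpha\in(0,1/2)$ there is a class $C_\alpha$ with an efficient distribution-independent $\alpha$-optimal agnostic learner and the following property. For all constants $0<\Delta\le1/2-\alpha$ and $\epsilon>0$, no efficient algorithm achieves error $\Delta/(1-2\alpha)-\epsilon$ whenever the best concept has error at most $\Delta$. This holds even with membership queries.*

### 1.2 Techniques

If a gate has large weight, then linear programming duality gives two distributions on its inputs with the same coordinate means. The gate is almost always $1$ on the first and almost always $-1$ on the second. At a point $w$ we use a pseudorandom bit $y(w)$ to select one of the two distributions, and we sample the inputs of the gate from it. The gate then outputs $y(w)$, while the mean of each input is independent of $y$.

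Concepts are deterministic, so the coins of the sampler must be functions of $w$. Labels may then correlate with a concept through its coins. We arrange that such labels unlock the key of $y$. The coins are encodings of secret strings called *locks*. Each example carries cryptographic boxes, and a box opens for anyone who can compute its lock from its contents. The labels $y(w)$ are independent of the locks and open nothing.

The main difficulty is the adversary's control of the distribution. It can put all the mass on a few positions of any one code, so we need many locks. For the security proof these must be linearly ordered, with each box containing only earlier secrets. The decoder for a lock must therefore work without knowing any later lock.

We build each coin as a product of signs along a path in a tree. We then sum the signed labels from the leaves to the root and follow the Euclidean norm of the partial sums. Unless a lock can be decoded, a block of the tree with $M^t$ leaves increases this norm by a factor of at most $M^3$. With $t$ blocks in sequence, the learner pays $M^{O(t)}$ while the domain has $M^{t^2}$ points. Letting $t$ grow gives the separation.

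### 1.3 Related Work

Distribution-specific agnostic boosting was also discovered by Kalai and Kanade [20]. Limits are known on the accuracy of boosting in the presence of noise [13, 21, 10], and the sample complexity of agnostic boosting is nearly settled [7, 8]. These lower bounds treat the weak learner as an oracle or restrict the sample size. Cryptographic hardness is known for combinations of PAC learnable concepts, such as intersections of halfspaces [23]. There the gate has low weight, so the same hardness shows that the base class is not agnostically learnable. We know of no earlier class that is efficiently agnostically learnable and over which decision lists are provably hard.

The closest construction is due to Feldman [11], who encodes the key of a pseudorandom function so that it survives agnostic noise. That learner uses membership queries and the uniform distribution. The duality between weight and correlation is classical [14]. Dual solutions have been used for secret sharing [5] and for statistical query lower bounds [9], and Lemma 4.2 is an instance of this method. Our boxes use a known combination of homomorphic encryption and lockable obfuscation [4, 1, 2]. The new ingredients are the ordered system of locks and its decoder for arbitrary distributions.

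## 2 Preliminaries

The domain is $\{0,1\}^n$, Boolean functions take values in $\{-1,1\}$, and $\log$ is the binary logarithm. We write $\langle\phi,g\rangle_D=\mathbf E_D[\phi g]$. For finite vectors, $\psi\cdot g$ and $\|\psi\|_2$ denote the unnormalized dot product and norm.

### 2.1 Agnostic Learning

As in [12], a distribution on examples $(x,b)$ is a pair $A=(D,\phi)$, where $D$ is the marginal and $\phi(x)=\mathbf E[b\mid x]$. A Boolean $h$ has error $(1-\langle\phi,h\rangle_D)/2$, and $\Delta(A,C)$ is the least error of a concept in $C$.

A learner is *$\alpha$-optimal* if it achieves error $\Delta(A,C)+\alpha+\epsilon$ for any given $\epsilon>0$. It is *agnostic* if this holds with $\alpha=0$. It is *$(\alpha,\gamma)$-weak agnostic* if it achieves error $1/2-\gamma$ whenever $\Delta(A,C)\le1/2-\alpha$. Learners succeed with probability $2/3$, which can be amplified by repetition and testing.

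*Efficient* means polynomial in $n$ and $1/\epsilon$, and also in $k$ for the class $F\circ C$. An efficient weak learner for $F\circ C$ outputs a circuit whose correlation with the target is at least $1/\mathrm{poly}(n,k)$.

**Theorem 2.1 ([12, Theorems 1.1 and 1.2])**

*(a) An $(\alpha,\gamma)$-weak agnostic learner for $C$ over $D$ gives an $\alpha$-optimal learner for $C$ over $D$. Its running time is polynomial in $1/\gamma$, $1/\epsilon$ and the time of the weak learner.*

*(b) If $C$ is efficiently agnostically learnable over $D$, then signs of sums of polynomially many concepts from $C$ are efficiently PAC learnable over $D$.*

Both reductions access $D$ only through examples, so they also apply to distribution-independent learners.

### 2.2 Codes and Boxes

**Theorem 2.2 (Guruswami and Sudan [18])** *Given $P$ distinct pairs in $\mathbb F^2$, one can list all polynomials of degree at most $M$ that pass through more than $\sqrt{MP}$ of them, in deterministic time $\mathrm{poly}(P,M,|\mathbb F|)$.*

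The cryptographic security parameter is $M$, and indistinguishability refers to circuits of size $\mathrm{poly}(M)$. We use three consequences of LWE.

- *Pseudorandom functions* [15].
- *Leveled homomorphic encryption* [6]. This is a semantically secure public-key scheme that evaluates circuits of any size and of depth at most $L$ on encrypted inputs. Key generation, and encryption and decryption of a bit, take time $\mathrm{poly}(M,L)$. With bounded noise, decryption is always correct.
- *Lockable obfuscation* [17, 25, 16]. A polynomial-time algorithm maps a circuit $\Pi$, a lock $s\in\{0,1\}^M$ and a message $m$ to a program that outputs $m$ on every input $x$ with $\Pi(x)=s$. For every $\Pi$ and $m$ and a uniform $s$, this program is indistinguishable from an efficiently simulated one that depends only on the sizes.

**Lemma 2.3** *There are polynomial-time algorithms* `Box` *and* `Open` *with the following properties. Let $B$ be the output of* `Box`$(1^M,1^L,s,m)$.

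1. *If $\Gamma$ is a circuit of depth at most $L$ and $\Gamma(m)=s$, then* `Open`$(B,\Gamma)=m$.
2. *If $L,|m|\le\mathrm{poly}(M)$ and $s$ is uniform, then $B$ is indistinguishable from an efficiently samplable distribution that depends only on $M$, $L$ and $|m|$.*

**Proof:** The box consists of a fresh public key, an encryption of $m$, and an obfuscation of the decryption circuit with lock $s$ and message $m$. `Open` evaluates $\Gamma$ on the ciphertext and gives the result to the obfuscated program. For the second property, first replace the program by a simulated one. The secret key is then unused, and the ciphertext can be replaced by an encryption of zeros. □

A *commitment* to a string is a fresh public key together with an encryption of the string. It hides the string. Since decryption is always correct, it also determines the string.

## 3 The Class and Its Agnostic Learner

The construction has two parameters, a positive integer $t$ and a power of two $M\ge 2$. Set
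$$\Sigma=[M]^t,\qquad S=|\Sigma|=M^t,\qquad T=|\Sigma^t|=M^{t^2},\qquad \Lambda=48\,t\log M .$$
The pair $(t,M)$ is *admissible* if $t^2(\Lambda+1)^t\le M$. For each $t$ this holds for all large $M$. Let $\mathbb F$ be the field with $S$ elements. In this section, constants hidden in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ do not depend on $t$.

### 3.1 Signs That Reveal a Lock

Call a table $E:\mathbb F\to\{-1,1\}^M$ *good* if, for every $\psi\in\mathbb R^M$, fewer than $M$ elements $e\in\mathbb F$ satisfy $(\psi\cdot E(e))^2>\Lambda\|\psi\|_2^2$.

**Lemma 3.1** *Good tables exist.*

**Proof:** If a table is not good, some $M$ of its rows form a matrix of operator norm greater than $\sqrt{M\Lambda}$. The norm of a matrix $H$ is at most twice the maximum of $x^\top Hx'$ over $x,x'$ in a $1/4$-net of the unit sphere, and there is such a net of size $9^M$. By Hoeffding's inequality, a random $M\times M$ sign matrix exceeds this norm with probability at most $81^Me^{-M\Lambda/8}$. There are at most $S^M$ choices of rows, and $81\,S\,e^{-\Lambda/8}<1$. □

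Fix a good table $E$. For $s\in\{0,1\}^M$, let $p_s\in\mathbb F[X]$ be the polynomial of degree less than $M$ with coefficient vector $s$. For each $i\le t$, identify $[M]^{i-1}$ with a subset of $\mathbb F$ through its binary encoding. For locks $\mathbf s=(s_1,\dots,s_t)$ and $r=(r_1,\dots,r_t)\in\Sigma$, define
$$G_{\mathbf s}(r)=\prod_{i=1}^t E\big(p_{s_i}(r_1,\dots,r_{i-1})\big)_{r_i}\in\{-1,1\}.$$
The next lemma says that any vector well correlated with $G_{\mathbf s}$ reveals some lock $s_i$ to a decoder that knows only $s_{i+1},\dots,s_t$.

**Lemma 3.2** *Let $(t,M)$ be admissible. There are deterministic algorithms $\mathrm{List}_i(\psi;s_{i+1},\dots,s_t)$, for $i\in[t]$, that take $E$ and a vector $\psi\in\mathbb Z^\Sigma$ and run in time polynomial in their input length, with the following property. If $s_i\notin\mathrm{List}_i(\psi;s_{i+1},\dots,s_t)$ for every $i$, then*
$$|\psi\cdot G_{\mathbf s}|\le M^3\|\psi\|_2 .$$

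**Proof:** We define vectors $\psi_i$ indexed by $[M]^i$, starting from $\psi_t=\psi$. View $\psi_i$ as a matrix with rows $\psi_i(r,\cdot)\in\mathbb Z^M$, where $r\in[M]^{i-1}$. Sort the rows by nonincreasing norm, and let
$$V_r=\{e\in\mathbb F:(\psi_i(r,\cdot)\cdot E(e))^2>\Lambda\|\psi_i(r,\cdot)\|_2^2\}.$$
Since $E$ is good, $|V_r|\le M$. For every $\ell$, apply Theorem 2.2 to the pairs $(r,e)$ such that $r$ is among the first $\ell$ rows and $e\in V_r$. The algorithm $\mathrm{List}_i$ outputs every $s$ for which $p_s$ is found in one of these runs.

Next let $a_r=\psi_i(r,\cdot)\cdot E(p_{s_i}(r))$. Set $\psi_{i-1}(r)=0$ if $r$ is among the first $M^4$ rows, and $\psi_{i-1}(r)=a_r$ otherwise. Note that $\psi_i$, and hence $\mathrm{List}_i$, is computed without $s_1,\dots,s_i$. Also, $\psi_0=0$.

Suppose that $s_i$ is not listed. Let $H$ be the set of rows $r$, other than the first $M^4$, with $p_{s_i}(r)\in V_r$. The first $\ell$ rows give at most $\ell M$ pairs, so they include at most $M\sqrt\ell$ members of $H$. This is at most $\ell/M$ for $\ell\ge M^4$, and for smaller $\ell$ they include none. The sorted sequence of squared row norms is a nonnegative combination of indicators of initial segments. Therefore
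$$\sum_{r\in H}\|\psi_i(r,\cdot)\|_2^2\le\|\psi_i\|_2^2/M .$$
For $r\in H$ we have $a_r^2\le M\|\psi_i(r,\cdot)\|_2^2$ by the Cauchy–Schwarz inequality. For $r\notin H$ we have $\psi_{i-1}(r)^2\le\Lambda\|\psi_i(r,\cdot)\|_2^2$. Summing over the rows gives
$$\|\psi_{i-1}\|_2^2\le(\Lambda+1)\|\psi_i\|_2^2. \tag{1}$$

Let $G_i$ be the product of the first $i$ factors of $G_{\mathbf s}$, viewed as a vector indexed by $[M]^i$. Then $\psi_i\cdot G_i=\sum_r a_rG_{i-1}(r)$. The discarded rows contain at most $M^5$ entries, so
$$|\psi_i\cdot G_i-\psi_{i-1}\cdot G_{i-1}|\le M^{5/2}\|\psi_i\|_2. \tag{2}$$
If no lock is listed, then (1), (2) and admissibility give
$$|\psi\cdot G_{\mathbf s}|\le t\,M^{5/2}(\Lambda+1)^{t/2}\|\psi\|_2\le M^3\|\psi\|_2. \qquad\square$$

### 3.2 The Construction

An *instance* consists of an admissible pair $(t,M)$, a good table $E$, and the following data.

**The secret.** It consists of the key $K$ of a pseudorandom function $y:\Sigma^t\to\{-1,1\}$, and of locks $s_{\rho,j,i}\in\{0,1\}^M$ for $\rho\in[S]$ and $j,i\in[t]$. Write $\mathbf s_{\rho,j}=(s_{\rho,j,1},\dots,s_{\rho,j,t})$. The *coins* at $w=(w^1,\dots,w^t)\in\Sigma^t$ are $u(w)=(u_1(w),\dots,u_S(w))$, where
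$$u_\rho(w)=\prod_{j=1}^tG_{\mathbf s_{\rho,j}}(w^j).$$

**The boxes.** Order the locks by increasing $\rho$, then by decreasing $j$, then by decreasing $i$. Each lock has one box, whose message consists of $K$ and all earlier locks. The depth bound is $L=M^{c_1t}$, for an absolute constant $c_1$ fixed in the proof of Lemma 3.3.

**The subcube.** Let $z$ be a string of length $n-\log T$. It contains a fixed-length header specifying $(t,M)$, the table $E$, the boxes, and an arbitrary *tag* that fills the remaining positions. The subcube of the instance consists of the points $(z,w)$ with $w\in\Sigma^t$.

We require $n\ge M^{c_0t}$. Here $c_0\ge1$ is an absolute integer constant, large enough that all of this fits and that the tag can hold a commitment to the secret and to two of the trees defined next. The secret and the randomness of the boxes may take any values. In a *random instance* they are uniform.

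An *ordered tree* is a decision tree on $u\in\{-1,1\}^S$ with at most $S$ internal nodes, in which the nodes at depth $\rho-1$ read $u_\rho$. Its leaves are labeled by signs or by vectors of fewer than $M$ signs. We identify a node with the path $a$ leading to it. Let $\sigma$ be a sign-valued ordered tree with mean $\bar\sigma$ under uniform $u$. Telescoping the conditional means along the path taken by $u$ gives
$$\sigma(u)=\bar\sigma+\sum_{a\text{ internal}}\delta_a\,\mathbf 1[(u_1,\dots,u_{|a|})=a]\,u_{|a|+1},\qquad|\delta_a|\le1. \tag{3}$$
For $v\in\{-1,1\}^S$, the *shift* $\sigma^v(u)=\sigma(u_1v_1,\dots,u_Sv_S)$ is an ordered tree with the same output distribution.

**The class $C$.** A concept is given by an instance, a sign $\zeta$, and two sign-valued ordered trees $\sigma_1,\sigma_{-1}$ *with equal means*. It equals
$$c(z,w)=\sigma_{y(w)}(u(w))$$
on the subcube of the instance, and equals $\zeta$ elsewhere. It can be evaluated in time $\mathrm{poly}(n)$ from this description.

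### 3.3 The Learner

We use two kinds of *basic functions*. The first kind is the indicator that $x$ begins with a given string. This includes the constant $1$ and indicators of single points. The second kind is given by an instance, a sign $\beta$, an index $\rho\in[S]$ and a string $a\in\{-1,1\}^{\rho-1}$. It vanishes outside the subcube, and on the subcube it equals
$$\xi(z,w)=\mathbf 1\big[y(w)=\beta,\ (u_1(w),\dots,u_{\rho-1}(w))=a\big]\,u_\rho(w). \tag{4}$$

The *cost* of a function is the least sum of absolute coefficients needed to write it as a linear combination of basic functions. By (3), every concept in $C$ has cost at most $2S+3\le2n+3$. This step uses the equality of the means, without which a multiple of $y$ would remain.

**Lemma 3.3** *There is an algorithm that, given $n$, $\tau$ and random examples from any $A=(D,\phi)$, runs in time $\mathrm{poly}(n,1/\tau)$ and has the following property. If $|\langle\phi,\xi\rangle_D|\ge\tau$ for some basic function $\xi$, then with probability at least $2/3$ it outputs a Boolean $h$ with $\langle\phi,h\rangle_D\ge\tau^2/(16n^7)$.*

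**Proof:** The algorithm collects polynomially many candidates with values in $\{-1,0,1\}$. It suffices that, with probability $0.9$, one of them has correlation at least $\tau^2/(8n^7)$ with $\phi$ in absolute value. Indeed, we can try both signs of each candidate, replace its zeros by $1$ or by $-1$, and select the best resulting function on a fresh sample.

For every example drawn at any stage, the indicators of all its prefixes are candidates. We begin by drawing $\lceil3/\tau^2\rceil$ examples. A fixed prefix indicator with absolute correlation at least $\tau^2$ has mass at least $\tau^2$, so it becomes a candidate with probability $0.9$. This handles basic functions of the first kind. It also handles (4) when $T\le1/\tau$, since $\xi$ is then a signed sum of at most $1/\tau$ point indicators.

Assume now that $\xi$ is as in (4) and $T>1/\tau$. The algorithm tries every admissible $(t,M)$ with $M^{c_0t}\le n$ and $T>1/\tau$, and every $\rho$. We describe it for the correct choices. All runs are clocked, so incorrect choices only add candidates.

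*The partial sums.* For $0\le j\le t$, define $\xi_j$ by replacing $u_\rho(w)$ in (4) with $\prod_{j'>j}G_{\mathbf s_{\rho,j'}}(w^{j'})$. Thus $\xi_0=\xi$. For $q\in\Sigma^j$, let
$$\xi_{j,q}=\xi_j\cdot\mathbf 1[(w^1,\dots,w^j)=q].$$
There are at most $2T$ such functions. Put $\eta=\tau^2/(4M^{7t})$ and draw $N=\lceil8\ln(40T)/\eta^2\rceil$ examples. Let
$$\Psi_j(q)=\sum_{(x,b)\text{ in the sample}}b\,\xi_{j,q}(x).$$
By Hoeffding's inequality, with probability $0.9$ every $\Psi_j(q)/N$ is within $\eta/2$ of $\langle\phi,\xi_{j,q}\rangle_D$. Assume that this holds. Then $|\Psi_0|\ge\tau N/2$. The definitions also give
$$\Psi_{j-1}(q)=\Psi_j(q,\cdot)\cdot G_{\mathbf s_{\rho,j}},\qquad\|\Psi_j\|_1\le N. \tag{5}$$

*Opening the boxes.* Some sample point $x^*=(z,w^*)$ has $\xi(x^*)\ne0$. The algorithm tries every sample point as $x^*$ and reads the table and the boxes from it. For the correct choice, $\beta$ and $a$ are the values of $y$ and $u_1,\dots,u_{\rho-1}$ at $w^*$.

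The message in the box of $s_{\rho,j,i}$ contains $K$, the locks of $u_1,\dots,u_{\rho-1}$, the tuples $\mathbf s_{\rho,j'}$ for $j'>j$, and the locks $s_{\rho,j,i'}$ for $i'>i$. Together with $x^*$ and the sample, it therefore determines $\xi_j$ and, for each $q\in\Sigma^{j-1}$, the list
$$\mathrm{List}_i\big(\Psi_j(q,\cdot);\,s_{\rho,j,i+1},\dots,s_{\rho,j,t}\big). \tag{6}$$

Consider the circuit that computes (6) from the message, with $E$, $q$, $w^*$ and the examples in the subcube hard-wired. It evaluates $\xi_j$ on these examples in parallel, forms $S$ sums, and runs $\mathrm{List}_i$. Its size is $\mathrm{poly}(S,N)$ and its depth is $\mathrm{poly}(S,\log N)$. Since $T>1/\tau$, we have $\log N=O(t^2\log M)$. Hence the depth is at most $M^{c_1t}$ for an absolute constant $c_1$. The circuit does not involve the boxes, so this choice of $c_1$ is not circular.

For every $j$ and $i$, every $q\in\Sigma^{j-1}$ that occurs in the sample, and every position in the list, the algorithm calls `Open` on the box of $s_{\rho,j,i}$ with the circuit for that position. Whenever a call returns a string, the algorithm treats it as the message. It then adds the candidates $\xi_{j,q'}$ for all $q'\in\Sigma^j$ that occur in the sample. The total time is $\mathrm{poly}(n,N)=\mathrm{poly}(n,1/\tau)$.

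*A good candidate.* Call $j$ *open* if, for some $i$ and some $q$ in the sample, the list (6) contains $s_{\rho,j,i}$. In this case the algorithm obtains the true message, so every $\xi_{j,q'}$ with $\Psi_j(q')\neq0$ is a candidate.

If $j$ is not open, apply Lemma 3.2 to each nonzero row in (5) and sum the squares. This gives $\|\Psi_{j-1}\|_2\le M^3\|\Psi_j\|_2$. Let $\ell\in\{0,\dots,t\}$ be the largest integer such that none of $1,\dots,\ell$ is open. Then $\|\Psi_\ell\|_2\ge\tau N/(2M^{3t})$, and hence
$$\|\Psi_\ell\|_\infty\ge\frac{\|\Psi_\ell\|_2^2}{\|\Psi_\ell\|_1}\ge\frac{\tau^2N}{4M^{6t}}=S\eta N .$$

If $\ell=t$, the function $\xi_{t,q}$ attaining this maximum is the indicator of a sample point, so it is a candidate. If $\ell<t$, then $\ell+1$ is open. By (5), some $q'$ has $|\Psi_{\ell+1}(q')|\ge\eta N$, and $\xi_{\ell+1,q'}$ is a candidate. In both cases the candidate has absolute correlation at least $\eta/2\ge\tau^2/(8n^7)$ with $\phi$. □

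**Corollary 3.4** *Every class of Boolean functions of cost at most $B$ is agnostically learnable from random examples by a distribution-independent algorithm in time $\mathrm{poly}(n,B,1/\epsilon)$. In particular, $C$ is efficiently agnostically learnable.*

**Proof:** If a function in the class has error at most $1/2-\epsilon/2$, then some basic function has absolute correlation at least $\epsilon/B$ with $\phi$. Lemma 3.3 thus gives an $(\epsilon/2,\gamma)$-weak agnostic learner with $1/\gamma=\mathrm{poly}(n,B,1/\epsilon)$. Apply Theorem 2.1(a) with accuracy $\epsilon/2$. □

### 3.4 Boolean Combinations of Concepts

Two ordered trees with leaves in $\{-1,1\}^k$ are *$d$-matching* if, under uniform $u$, every set of at most $d$ output coordinates has the same distribution in both.

**The class $C^*$.** Take an instance with $t\ge4$, an integer $k<M$, and $\lfloor t/4\rfloor$-matching trees $\sigma_1,\sigma_{-1}$ with leaves in $\{-1,1\}^k$. Require the tag to be a commitment to a fixed-length encoding of the secret and of both trees, padded with zeros. A concept of $C^*$ equals one coordinate of $\sigma_{y(w)}(u(w))$ on the subcube and is constant elsewhere. Clearly $C^*\subseteq C$.

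**Lemma 3.5** *Every $g\in J_d(C^*)$ has cost $n^{O(d)}$.*

**Proof:** The subcubes of the concepts defining $g$ are pairwise equal or disjoint, and outside their union $g$ is a constant $\zeta$. It suffices to bound the cost of the restriction of $g-\zeta$ to each subcube.

If the subcube has $t<4d$, it contains $T=S^t\le n^{4d}$ points, and we use point indicators. Otherwise, the commitment ensures that all concepts with this subcube share their secret and trees. The other concepts are constant on it. So on this subcube $g$ is a function of at most $d$ coordinates of $\sigma_{y(w)}(u(w))$. Applying that function to the leaves gives two sign-valued trees with equal means. By (3), the cost is at most $2S+2$. □

## 4 Lower Bounds

In this section $t$ is a constant, $M$ tends to infinity, and $n=M^{c_0t}$. We fix one good table for each $M$. Both $n$ and $T$ are polynomial in $M$, so a reduction can compute correlations over the subcube exactly.

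**Lemma 4.1** *Suppose that a circuit of size $\mathrm{poly}(M)$ receives the boxes of a random instance, makes at most $T^{1/4}$ queries to $y$, and outputs a function $h:\Sigma^t\to\{-1,1\}$. Then $\mathbf E_w[h(w)y(w)]\ge T^{-1/4}/2$ with probability $o(1)$.*

**Proof:** Replace the boxes by simulated ones, from the last lock to the first. A lock occurs only in its own box and in the messages of later boxes. At its turn it is therefore uniform and independent of the rest of the experiment, including $K$. So Lemma 2.3 applies to each of the polynomially many replacements.

The simulated boxes are independent of $K$, and we may next replace $y$ by a uniformly random function. The queried points now contribute at most $T^{-3/4}\le T^{-1/4}/4$ to the correlation. Conditioned on the circuit's view, the contribution of the other points has mean $0$ and variance at most $1/T$. By Chebyshev's inequality, it reaches $T^{-1/4}/4$ with probability at most $16T^{-1/2}$. □

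### 4.1 Applications to PAC Learning

We first show that a gate of large weight can be controlled without changing the low-order marginals of its inputs.

**Lemma 4.2** *Let $k<M$ and $1\le d\le t/4$. For every gate $F_k$ there are $d$-matching ordered trees $\sigma_1,\sigma_{-1}$ such that, for both signs $b$,*
$$\Pr_u[F_k(\sigma_b(u))\ne b]\le\frac{4M^{2d}}{W_d(F_k)}+2^{-M}.$$

**Proof:** Let $P\le M^d$ be the number of multilinear monomials of degree at most $d$ in $k$ variables. Consider distributions $\nu$ on pairs $(\omega,b)\in\{-1,1\}^k\times\{-1,1\}$ such that $\mathbf E_\nu[b\chi(\omega)]=0$ for each such monomial $\chi$. The uniform distribution is one of them. Let $\theta$ be the minimum of $\Pr_\nu[b\ne F_k(\omega)]$ over these distributions.

By duality there is a polynomial $p$ of degree at most $d$ with $\theta-b\,p(\omega)\le\mathbf 1[b\ne F_k(\omega)]$ for all $(\omega,b)$. Equivalently, $\theta\le F_k\,p\le1-\theta$. In particular, the coefficients of $p$ lie in $[-1,1]$. If $\theta>0$, round the coefficients of $(P/\theta)p$ to the nearest integers. This changes each value by at most $P/2$, so it preserves all signs. The resulting weight is at most $2P^2/\theta$. Hence in all cases $\theta\le2P^2/W_d(F_k)$.

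Take an optimal vertex $\nu$. The program has $P+1$ equality constraints with coefficients $\pm1$. So $\nu$ has at most $P+1$ atoms, and by Cramer's rule their masses are multiples of $1/Q$ for an integer $Q\le(P+1)!$. Under $\nu$ the sign $b$ is uniform. The two conditional distributions $\nu_b$ of $\omega$ agree on all monomials of degree at most $d$, and hence on all marginals of at most $d$ coordinates. Each has at most $P$ atoms and satisfies $\Pr_{\nu_b}[F_k\ne b]\le2\theta$.

Let $R=(P+1)^2+M$, and list $\{-1,1\}^R$ lexicographically. The tree $\sigma_b$ assigns to each atom $\omega$ an interval of length $Q\lfloor2^R/Q\rfloor\nu_b(\omega)$. It outputs $(1,\dots,1)$ on the remaining interval. This remainder has the same mass in both trees, at most $Q/2^R\le2^{-M}$. Thus the trees are $d$-matching and satisfy the error bound. There are at most $P$ boundaries between intervals, so each tree needs at most $PR\le M^{4d}\le S$ internal nodes. □

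**Lemma 4.3** *Suppose that $F\circ C$ is efficiently weakly learnable with membership queries over subcube distributions. Then $W_1(F_k)$ is polynomially bounded. If $F\circ C^*$ is learnable in this sense, then $W_d(F_k)$ is polynomially bounded for some constant $d$. Both statements hold for non-uniform learners.*

**Proof:** Choose an integer $\kappa\ge1$ such that, for $k\le n$, the learner runs in time $n^\kappa$ and achieves correlation $n^{-\kappa}$. Set $t=4c_0\kappa$, so that $n^\kappa=T^{1/4}$. Let $d=1$ in the case of $C$, and $d=t/4$ in the case of $C^*$.

Suppose that $W_d(F_k)$ is not polynomially bounded. Then for infinitely many $M$ there is $k<M$ with $W_d(F_k)\ge8M^{2d}T$. For large such $M$, the trees of Lemma 4.2 err with probability at most $1/T$. The gate is not constant, so we can fix $\zeta\in\{-1,1\}^k$ with $F_k(\zeta)=1$.

Draw a random instance and a uniform shift $v$. Let the tag be a commitment to the secret and to $\sigma_1^v,\sigma_{-1}^v$. Let $c_i$ equal the $i$-th coordinate of $\sigma^v_{y(w)}(u(w))$ on the subcube, and $\zeta_i$ elsewhere. These concepts belong to the class in question. Run the learner on $f=F_k(c_1,\dots,c_k)$, with $D$ uniform on the subcube. With probability at least $2/3$ it outputs $h$ with $\langle h,f\rangle_D\ge T^{-1/4}$.

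First replace the tag by a commitment to zeros, and move the subcube accordingly. The experiment can be carried out by a polynomial-size circuit, since $F_k$ is evaluated only at the leaves of two fixed trees. So the probability of success changes negligibly. Now the string $z$ is independent of $v$.

Next consider an ideal run, in which the labels are $y(w)$ on the subcube and $1$ elsewhere. This run is independent of $v$. Outside the subcube its labels agree with $f$. For every fixed secret and every $w$, the shifted coins are uniform, and so
$$\Pr_v[f(z,w)\ne y(w)]\le1/T .$$
The ideal run sees at most $T^{1/4}$ labels, counting examples and queries. The two runs can therefore be coupled to agree except with probability $T^{-3/4}$. By Markov's inequality, $f$ and $y$ differ on more than a $T^{-1/4}/4$ fraction of the subcube with probability at most $4T^{-3/4}$.

It follows that, with probability $2/3-o(1)$, the ideal run outputs $h$ with $\mathbf E_w[h(z,w)y(w)]\ge T^{-1/4}/2$. This run needs only the boxes and at most $T^{1/4}$ queries to $y$, which contradicts Lemma 4.1. □

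**Theorem 4.4 (Theorems 1.1 and 1.2)** *The classes $C$ and $C^*$ of Section 3 have the properties stated in Theorems 1.1 and 1.2.*

**Proof:** Agnostic learnability follows from Corollary 3.4 and Lemma 3.5.

If $W_1(F_k)$ is polynomially bounded, every function in $F\circ C$ is the sign of a sum of polynomially many concepts, negated concepts and constants. These have polynomial cost, so Corollary 3.4 and Theorem 2.1(b) give statement (2). If $W_d(F_k)$ is polynomially bounded, the same argument applies to $F\circ C^*$, with summands in $J_d(C^*)$.

Statement (2) implies statement (3), and Lemma 4.3 completes both equivalences. □

**Remark 4.5** *The distribution can be fixed in advance. Suppose that $F$ violates the weight condition. The proof of Lemma 4.3 shows that each algorithm, with each polynomial bound on its time and inverse advantage, fails on some subcube distribution for infinitely many $n$. There are countably many such pairs, so we can assign to them disjoint infinite sets of these dimensions. This gives one sequence $(D_n)$ of subcube distributions over which no uniform polynomial-time algorithm weakly learns the composed class. The learner may be given the description of $D_n$.*

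### 4.2 Relation to Distribution-Independent Boosting

A concept of $C_\alpha$ is given by an instance and a sign-valued ordered tree $\sigma$ with mean $2\alpha$. It equals $y(w)\sigma(u(w))$ on the subcube and $1$ elsewhere. Since $\alpha$ is dyadic, such trees exist for all large $M$.

**Proof of Theorem 1.3:** Let $c\in C_\alpha$, and extend its function $y$ by zero outside the subcube. By (3), the function $c-2\alpha y$ has cost at most $2S+2$. If $c$ has error at most $1/2-\alpha-\epsilon$, then
$$\langle\phi,c-2\alpha y\rangle_D\ge(2\alpha+2\epsilon)-2\alpha=2\epsilon .$$
For every $\epsilon>0$, Lemma 3.3 therefore gives a distribution-independent $(\alpha+\epsilon,\gamma)$-weak agnostic learner with $1/\gamma=\mathrm{poly}(n,1/\epsilon)$. By Theorem 2.1(a), $C_\alpha$ has an efficient $\alpha$-optimal learner.

For the lower bound, consider an algorithm running in time $n^\kappa$. Take a random instance with $t=4c_0\kappa$ and a zero tag. Label the subcube by $y$ and all other points by $1$. Let $D$ put mass $\mu=\Delta/(1/2-\alpha)$ uniformly on the subcube, and the remaining mass on one point outside it.

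Fix a tree $\sigma$ with mean $2\alpha$. For a uniform shift $v$, the concept defined by $\sigma^v$ has expected error $\mu(1/2-\alpha)=\Delta$. So some concept has error at most $\Delta$. On the other hand, Lemma 4.1 shows that with probability $1-o(1)$ the algorithm's hypothesis has error at least
$$\frac\mu2\left(1-\frac{T^{-1/4}}2\right)=\frac{\Delta}{1-2\alpha}-o(1). \qquad\square$$

## 5 Conclusions

Under LWE, the gates that turn every agnostically learnable class into a PAC learnable one are exactly the gates handled by boosting: thresholds of polynomial weight. This holds in both the distribution-specific and the distribution-independent settings. If combinations of boundedly many concepts are also agnostically learnable, the only further gates are those obtained by boosting over these combinations.

Our examples have two limitations. First, the hardness is superpolynomial but not exponential. Admissibility gives $t^2\le t\log M\le\log n$, so each concept is constant outside a set of at most $n^{\sqrt{\log n}}$ points. We do not know how large the gap can be for a class with a polynomial-time distribution-independent agnostic learner. Second, the classes are built for the purpose. Our results do not decide whether thresholds of parities with arbitrary weights are learnable with membership queries over the uniform distribution. They show that an algorithm for this problem would have to use more about parities than their agnostic learnability.
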